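# A Short Convergence Proof of the Nonmonotone Spectral Gradient Algorithm for Matrix $\ell_{2,1}$-Norm Minimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of the convergence theorem of Xiao, Wang and Liu for their nonmonotone spectral gradient algorithm. The objective is a continuously differentiable function, bounded below, plus a positive multiple of the matrix $\ell_{2,1}$-norm. The theorem says that, unless the algorithm stops, its search directions tend to zero along a subsequence. We first show that a direction of length at least $\epsilon$ puts the next objective value a fixed amount below the reference value of the line search. We then take one upper limit. The proof needs no monotonicity of the reference values, backward induction, or summation over blocks of iterations. The smooth term need not be convex or have a Lipschitz gradient, and the original level set assumption is dropped. A few more lines, using a classical idea, show that the whole sequence of directions tends to zero.

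## 1 Introduction

In multi-task learning, one often expects $t$ related tasks to depend on the same few of $n$ features. If the coefficients of the tasks form the columns of a matrix $X$, such features can be selected by penalizing the Euclidean norms of its rows [2]. This leads to the problem

$$\min_{X\in\mathbb R^{n\times t}}\ \Phi(X):=F(X)+\mu\|X\|_{2,1},\tag{1}$$

where $\mu>0$ and the loss $F$ is continuously differentiable and bounded below. Xiao, Wang and Liu [1] solve (1) by the algorithm NSGL21, which combines the spectral coefficient of Barzilai and Borwein [3] with the nonmonotone line search of Grippo, Lampariello and Lucidi [4]. Their main result, Theorem 1 in Section 3 of [1], states that the search directions $D_k$ tend to zero along a subsequence.

The line search compares a trial value with the maximum $R_k$ of several recent objective values, so $\Phi(X_k)$ need not decrease. There are two established ways to handle this.

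The first comes from [4]. One proves that $R_k$ is nonincreasing, selects an index attaining each maximum, and works backwards from these indices by induction. It is used for composite problems in [5–7] and, recently, in [8, Proposition 4.1]. The proof in [1] is adapted from [6]. The short analysis of Grapiglia and Sachs [9, Corollary 3.2], for smooth problems with Lipschitz gradients, takes from earlier work the fact that the reference and objective values have a common limit.

The second way groups the iterations into blocks, proves a decrease between the maxima of successive blocks, and sums these decreases; see [10, 11] and [12, Proposition 4.4]. It is the shortest earlier route to a subsequence statement that we know. Related subsequence results, for more general reference values and under Lipschitz conditions on the gradient, are [13, Theorem 2.2] and [14, Theorem 5.1].

The first contribution of this note is a proof that uses neither construction. Choose indices along which $\Phi(X_{k+1})$ tends to its upper limit. A maximum of recent values cannot have a larger upper limit, so $R_k-\Phi(X_{k+1})\to0$ along these indices. A single backtracking estimate then gives $D_k\to0$ along them. The second contribution is that the proof uses fewer hypotheses than [1]. It omits the level set assumption and remains valid for growing memory, provided that every iterate eventually leaves the memory for good.

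The ingredients are classical. Lemma 1 is the usual descent estimate for a proximal direction (see [15]), and Lemma 2 is a uniform version of Armijo's argument [16]. Taking upper limits in an inequality with delays is also a familiar device, although we have not seen it used for this theorem. The supplementary Theorem 2 uses the backward step of [4].

Section 2 recalls the algorithm, Section 3 contains the convergence proof, and Section 4 concludes.

## 2 Algorithm

### 2.1 Notations and preliminaries

We use the inner product $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and write $\|\cdot\|$ for the Frobenius norm, which for a row is the Euclidean norm. With $X_{i,:}$ denoting the $i$-th row of $X$, put

$$g(X)=\mu\|X\|_{2,1}=\mu\sum_{i=1}^n\|X_{i,:}\|.$$

The function $g$ is convex and continuous, and $g(X)\ge\mu\|X\|$. We write $V\in\partial g(X)$ if $g(Y)\ge g(X)+\langle V,Y-X\rangle$ for all $Y$. A point $X$ is *stationary* for (1) if $-\nabla F(X)\in\partial g(X)$. When $F$ is convex, stationary points are global minimizers.

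### 2.2 Algorithm

Fix $\tilde\alpha>0$, $\rho,\delta\in(0,1)$, $0<\Lambda_{\min}\le\Lambda_{\max}$, and a positive integer $\tilde m$. At iteration $k$, take any number $\Lambda_k\in[\Lambda_{\min},\Lambda_{\max}]$ and any integer $m(k)$ with $0\le m(k)\le\min\{k,\tilde m\}$. These choices include those of [1], where $\Lambda_k$ is the safeguarded spectral coefficient and $m(k)\le m(k-1)+1$ is also required.

Let $N_k=X_k-\Lambda_k^{-1}\nabla F(X_k)$. The search direction is $D_k=M_k-X_k$, where

$$(M_k)_{i,:}=\max\Big\{\|(N_k)_{i,:}\|-\frac{\mu}{\Lambda_k},\,0\Big\}\frac{(N_k)_{i,:}}{\|(N_k)_{i,:}\|},\tag{2}$$

and a zero row of $N_k$ gives a zero row of $M_k$. Define

$$\Delta_k=\langle\nabla F(X_k),D_k\rangle+g(X_k+D_k)-g(X_k),\qquad R_k=\max_{0\le j\le m(k)}\Phi(X_{k-j}).$$

A stepsize $\alpha$ is acceptable if

$$\Phi(X_k+\alpha D_k)\le R_k+\delta\alpha\Delta_k.\tag{3}$$

**Algorithm 1 (NSGL21 of [1])**

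**Step 0.** Take any $X_0$, and start with $k=0$.

**Step 1.** Form $D_k$ from (2). If $D_k=0$, stop.

**Step 2.** Let $\alpha_k$ be the first of $\tilde\alpha,\tilde\alpha\rho,\tilde\alpha\rho^2,\dots$ that satisfies (3).

**Step 3.** Put $X_{k+1}=X_k+\alpha_kD_k$, increase $k$ by one, and return to Step 1.

**Lemma 1.** *The matrix $V_k=-\nabla F(X_k)-\Lambda_kD_k$ belongs to $\partial g(X_k+D_k)$, and*

$$\Delta_k\le-\Lambda_{\min}\|D_k\|^2.\tag{4}$$

*In particular, $X_k$ is stationary if $D_k=0$.*

**Proof.** We have $V_k=\Lambda_k(N_k-M_k)$. By (2), each row $(V_k)_{i,:}$ has norm at most $\mu$, and it equals $\mu(M_k)_{i,:}/\|(M_k)_{i,:}\|$ when $(M_k)_{i,:}\ne0$. Thus $\langle V_k,Y\rangle\le g(Y)$ for all $Y$, with equality at $Y=M_k$. Hence $V_k\in\partial g(M_k)$. In particular $g(M_k)-g(X_k)\le\langle V_k,D_k\rangle$, which says that $\Delta_k\le-\Lambda_k\|D_k\|^2$. ♯

## 3 Convergence analysis

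Throughout this section we assume only the standing hypotheses on problem (1).

**Assumption A.** The function $F$ is continuously differentiable and bounded below, and $\mu>0$.

The set $\Omega=\{X:\Phi(X)\le\Phi(X_0)\}$ is compact, since it is closed and its points satisfy $\mu\|X\|\le\Phi(X_0)-\inf F$. By (3) and (4), no new objective value exceeds the largest earlier one. Hence every iterate lies in $\Omega$.

**Lemma 2.** *For every $\epsilon>0$ there is an $\eta>0$, independent of $k$, such that whenever $\|D_k\|\ge\epsilon$, Step 2 terminates and*

$$R_k-\Phi(X_{k+1})\ge\eta.$$

**Proof.** Put $\kappa=\Lambda_{\min}\epsilon$. The gradient $\nabla F$ is uniformly continuous on the set of points within distance one of $\Omega$. By the mean value theorem, there is therefore an $r$ with $0<r\le\epsilon\min\{1,\tilde\alpha\}$ such that

$$F(X+S)-F(X)\le\langle\nabla F(X),S\rangle+(1-\delta)\kappa\|S\|\qquad(X\in\Omega,\ \|S\|\le r).\tag{5}$$

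Let $\|D_k\|\ge\epsilon$. Then $\tau:=r/\|D_k\|\le\min\{1,\tilde\alpha\}$, and (4) gives $\kappa\|D_k\|\le-\Delta_k$. For $0<\alpha\le\tau$, inequality (5) and the convexity of $g$ yield

$$\Phi(X_k+\alpha D_k)-\Phi(X_k)\le\alpha\Delta_k+(1-\delta)\alpha\kappa\|D_k\|\le\delta\alpha\Delta_k.$$

Since $\Phi(X_k)\le R_k$, every such $\alpha$ satisfies (3). The trials start at $\tilde\alpha\ge\tau$ and shrink by the factor $\rho$, so they stop with $\alpha_k\ge\rho\tau$. Consequently

$$R_k-\Phi(X_{k+1})\ge-\delta\alpha_k\Delta_k\ge\delta\rho\tau\kappa\|D_k\|=\delta\rho\kappa r=:\eta.\qquad ♯$$

Thus Algorithm 1 either stops at a stationary point or generates an infinite sequence. We now prove the main theorem of [1], in a form that also identifies the subsequence.

**Theorem 1.** *Suppose that Assumption A holds and Algorithm 1 does not stop. Let $L=\limsup_{k\to\infty}\Phi(X_k)$. There is an infinite index set $\mathcal K$ with*

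$$\lim_{k\to\infty,\ k\in\mathcal K}\Phi(X_{k+1})=L,\tag{6}$$

*and every such set satisfies*

$$\lim_{k\to\infty,\ k\in\mathcal K}\|D_k\|=0.$$

**Proof.** The number $L$ is finite because the iterates lie in $\Omega$, and $\mathcal K$ exists by the definition of an upper limit. Since $k-m(k)\to\infty$, along $\mathcal K$ we have

$$R_k-\Phi(X_{k+1})\ \le\ \sup_{j\ge k-m(k)}\Phi(X_j)-\Phi(X_{k+1})\ \longrightarrow\ L-L=0.\tag{7}$$

By Lemma 2, for each $\epsilon>0$ only finitely many $k\in\mathcal K$ can have $\|D_k\|\ge\epsilon$. ♯

This completes the proof of the theorem of [1]. The next two results are supplements.

**Corollary 1.** *In the setting of Theorem 1, let $\mathcal K$ satisfy (6). Then $\Phi(X_k)\to L$ along $\mathcal K$, and every limit point of $\{X_k\}_{k\in\mathcal K}$ is stationary. If $F$ is convex, then $\Phi(X_k)\to\min\Phi$ along the whole sequence.*

**Proof.** Along $\mathcal K$ we have $\|X_{k+1}-X_k\|\le\tilde\alpha\|D_k\|\to0$. The first claim follows from the uniform continuity of $\Phi$ on $\Omega$.

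Suppose that $X_k\to\bar X$ along an infinite subset of $\mathcal K$. Along that subset, $X_k+D_k\to\bar X$, and $V_k\to-\nabla F(\bar X)$ because $\Lambda_k\le\Lambda_{\max}$. Passing to the limit in the inequality that defines $V_k\in\partial g(X_k+D_k)$ gives $-\nabla F(\bar X)\in\partial g(\bar X)$.

Such a point $\bar X$ exists by compactness, and $\Phi(\bar X)=L$. If $F$ is convex, then $\bar X$ is a minimizer. Hence $\limsup_k\Phi(X_k)=\min\Phi$, which proves the last claim. ♯

**Theorem 2.** *Suppose that Assumption A holds and Algorithm 1 does not stop. Then $\Phi(X_k)$ converges, $\|D_k\|\to0$, and every limit point of $\{X_k\}$ is stationary.*

**Proof.** By Theorem 1 and Corollary 1, it suffices to prove (6) for the set of all indices.

Among any $\tilde m+1$ consecutive objective values, one is at least $L$. Otherwise their maximum would be less than $L$ and, by (3) and (4), would bound all later values. Therefore the sets

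$$\mathcal K_i=\{k\ge0:\Phi(X_{k+1+i})\ge L\},\qquad i=0,\dots,\tilde m,$$

are infinite and together contain every index.

The set $\mathcal K_0$ satisfies (6) by the definition of $L$. If $\mathcal K_i$ satisfies (6), then $\Phi(X_k)\to L$ along $\mathcal K_i$ by Corollary 1. Since $k\in\mathcal K_{i+1}$ implies $k+1\in\mathcal K_i$, the set $\mathcal K_{i+1}$ also satisfies (6). So (6) holds for each of these finitely many sets, and hence for their union. ♯

**Remark 1.** Line (7) is the entire treatment of nonmonotonicity in Theorem 1, once the iterates are known to lie in $\Omega$. It replaces four steps of the block argument: the monotonicity of $R_k$, the selection of maximizing indices, the comparison of successive blocks, and the summation.

Compared with [1], the proof also avoids extracting limits of $X_k$ and $D_k$ and treating vanishing stepsizes as a separate case. Moreover, Lemma 3 of [1] concerns only the maximizing indices, but is applied there to an arbitrary convergent subsequence. The paper [6] invokes the induction of [4] at the corresponding point. Theorem 1 needs no such passage, and Theorem 2 supplies the conclusion for arbitrary subsequences.

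**Remark 2.** Up to and including Corollary 1, the bound $m(k)\le\tilde m$ is used only to ensure that $k-m(k)\to\infty$. Those results therefore hold for any memory $0\le m(k)\le k$ with this property, for example $m(k)=\lfloor k/2\rfloor$. The proof of Theorem 2 does use bounded memory.

## 4 Conclusions

For a continuously differentiable loss that is bounded below and for $\mu>0$, the convergence theorem for NSGL21 follows from the descent property of the direction, one backtracking estimate, and one upper limit. No separate level set assumption is needed. For convex losses, including least squares, the same argument gives convergence of the objective values to the minimum. For general losses, bounded memory and the backward step of [4] extend the conclusion $D_k\to0$ to the whole sequence. We make no claim that the iterates themselves converge to a single point.

## References

1. Xiao Y, Wang Q, Liu L. Applications of spectral gradient algorithm for solving matrix $\ell_{2,1}$-norm minimization problems in machine learning. PLoS ONE, 11(11) (2016), e0166169.
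2. Argyriou A, Evgeniou T, Pontil M. Convex multi-task feature learning. Machine Learning, 73 (2008), 243–272.
3. Barzilai J, Borwein JM. Two-point step size gradient methods. IMA Journal of Numerical Analysis, 8 (1988), 141–148.
4. Grippo L, Lampariello F, Lucidi S. A nonmonotone line search technique for Newton's method. SIAM Journal on Numerical Analysis, 23 (1986), 707–716.
5. Wright SJ, Nowak RD, Figueiredo MAT. Sparse reconstruction by separable approximation. IEEE Transactions on Signal Processing, 57 (2009), 2479–2493.
6. Xiao Y, Wu SY, Qi L. Nonmonotone Barzilai–Borwein gradient algorithm for $\ell_1$-regularized nonsmooth minimization in compressive sensing. Journal of Scientific Computing, 61 (2014), 17–41. arXiv:1207.4538.
7. Kanzow C, Mehlitz P. Convergence properties of monotone and nonmonotone proximal gradient methods revisited. Journal of Optimization Theory and Applications, 195 (2022), 624–646.
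8. Jia X, Wang K. Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka–Łojasiewicz property. arXiv:2612.50481.
9. Grapiglia GN, Sachs EW. A generalized worst-case complexity analysis for non-monotone line searches. arXiv:1911.06072.
10. Dai YH. On the nonmonotone line search. Journal of Optimization Theory and Applications, 112 (2002), 315–330.
11. Birgin EG, Martínez JM, Raydan M. Inexact spectral projected gradient methods on convex sets. IMA Journal of Numerical Analysis, 23 (2003), 539–559.
12. Aragón-Artacho FJ, Campoy R, Pérez-Aros P, Torregrosa-Belén D. Nonmonotone subgradient methods based on a local descent lemma. arXiv:2510.19341.
13. Hager WW, Zhang H. A new active set algorithm for box constrained optimization. SIAM Journal on Optimization, 17 (2006), 526–557.
14. Hager WW, Phan DT, Zhang H. Gradient-based methods for sparse recovery. SIAM Journal on Imaging Sciences, 4 (2011), 146–165. arXiv:0912.1660.
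15. Tseng P, Yun S. A coordinate gradient descent method for nonsmooth separable minimization. Mathematical Programming, 117 (2009), 387–423.
16. Armijo L. Minimization of functions having Lipschitz continuous first partial derivatives. Pacific Journal of Mathematics, 16 (1966), 1–3.
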